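# Finite-sample causal discovery in random discrete networks with any number of hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery is proved correct for exact independencies, but is run on approximate ones. We bound the probability that this produces a false causal relation, for discrete causal DAGs without selection bias whose probability tables are drawn uniformly at random. The bounds average over the tables, but hold for every graph, whatever the number, degrees and state spaces of its hidden variables. The key result is that, with high probability, the observed distribution is strongly faithful and approximately Markov to a *pruned* version of the true graph. It follows that all causal relations entailed by the independence model of an experiment can be found in the limit, with a probability of false reports that decays polynomially in the sample size, uniformly over graphs. For multiple experiments we determine exactly which conclusions from independence models allow a uniformly vanishing error. The constants are explicit, but far too large for practical use.

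## 1 Introduction

Claassen and Heskes (2010) split causal discovery into two steps. A minimal conditional independence yields two candidate causal relations, and a conditional dependence, possibly from another experiment, eliminates one of them. Both steps are local, and valid whatever hidden variables surround the observed ones. Both also need the large sample limit. The authors close by suggesting that, on real data, one should derive a probability for a causal relation from the strength of the (in)dependencies behind it. Can such a guarantee also be independent of the hidden structure?

Meek (1995) showed that unfaithful tables have measure zero in each fixed discrete DAG. This does not say how much data suffices when the DAG is unknown and arbitrarily large. In the worst case over parameters, no amount suffices (Robins et al., 2003). The usual remedy is *strong faithfulness*, a lower bound on every dependence that the graph allows (Zhang and Spirtes, 2003). It fails for a large share of the parameters of Gaussian models (Uhler et al., 2013), and typically fails on any long hidden chain. Spirtes and Zhang (2014) tolerate weak edges, in linear Gaussian models without hidden variables and under a strengthened triangle faithfulness condition. Jahn et al. (2026) also study false positive control in linear Gaussian models. Claassen and Heskes (2012) estimate probabilities of causal statements from Bayesian scores on small sets of variables. We know of no earlier error bound for these inferences that is uniform over the hidden structure without assuming a form of strong faithfulness.

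We obtain such a bound under Meek's measure, the uniform distribution on discrete tables. Section 4 makes d-separation quantitative: the strength of a dependence is governed by the number of joint states needed to carry it. Section 5 deduces that weak dependencies are, with high probability, all explained by deleting edges from the true graph. Deleting edges cannot create a causal relation, and this gives the error bound in section 6. There we also show that elimination across experiments is reliable when the contexts have bounded load on each node, and can fail with probability near one otherwise.

## 2 Preliminaries on graphs and dependence

All graphs are finite. We write pa(U) for the set of parents of nodes in U, and X ⇒ Y if there is a directed path from X to a different node Y. Every node counts as its own ancestor. A *trek* is a path without colliders.

A *triple* (X,Y|Z) consists of two distinct nodes and a set Z containing neither. Put T = {X,Y} ∪ Z. The triple is *connected* or *separated* according to d-separation. We use the following criterion (Darwiche, 2009, Theorem 4.1).

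> **(C)** The triple is connected iff X and Y are joined by a path that contains only ancestors of T and uses no arrow out of a node of Z.

The *projection* of a DAG on a set O of observed nodes is a mixed graph on O. It has X → Y if some directed path from X to Y has only hidden interior nodes. It has X ↔ Y if some trek with arrowheads at X and Y has only hidden interior nodes. Separation in a mixed graph is defined by replacing each bidirected edge by a hidden common parent, so (C) applies there too. Projection preserves separation and ancestry on O (Pearl, 2000; Evans, 2016). Adding edges never destroys a connection.

**Lemma 1.** A connected triple in a DAG is connected in a subgraph whose skeleton is a forest. A connected triple in a mixed graph on m nodes is connected in a subgraph with at most m − 1 edges.

*Proof.* Let A be the subgraph on the ancestors of T, without the arrows out of Z. For each node of A outside T choose one arrow to a child in A. The chosen arrows form a forest, since any undirected cycle in a DAG has a node with two outgoing arrows. Extend them to a spanning tree of each component of A. Every node is still an ancestor of T, and X and Y are still joined, so (C) applies.

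For a mixed graph, apply this after introducing the hidden parents, and discard those left with fewer than two arrows. What remains corresponds to a forest on at most m nodes. ∎

For discrete variables we measure dependence by the largest 2 × 2 minor, and causal effect by the largest change under intervention:

dep(X,Y|Z) = max |P(x,y,z) P(x′,y′,z) − P(x,y′,z) P(x′,y,z)|,

eff(X,Y) = max |P(y | do(x)) − P(y | do(x′))|.

The maxima are over all states. Thus dep(X,Y|Z) = 0 iff X ⫫ Y | Z.

Let ‖·‖ be the Euclidean norm on arrays indexed by the states of T. On the probability simplex the gradient of a minor has norm at most 1. So, for two distributions of T,

|dep_P − dep_P′| ≤ ‖P − P′‖.  (1)

## 3 Modeling the random system

### 3.1 Random tables

Let G be a causal DAG in which node i has states 1, …, k_i, with 2 ≤ k_i < ∞. Its *table* θ_i has one *row* θ_i(·|r) for each joint state r of its parents. **All rows of all nodes, hidden or observed, are independent and uniform on their probability simplices.** This is the prior of Cooper and Herskovits (1992). Each entry has mean 1/k_i and variance (k_i − 1)/(k_i²(k_i + 1)).

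The observed set O has m ≥ 2 nodes and Q ≥ 2^m joint states. It therefore contains at most Q²/8 triples, up to exchange of X and Y, and at most Q ordered pairs of distinct nodes. There is no selection bias. Nothing else is assumed about G.

To *randomize* a node is to set all entries of its table to 1/k_i. This is a randomized experiment on that node. It is also the mean of the table, a fact that drives both proofs in section 4.

### 3.2 Experiments in context

Following Claassen and Heskes (2010), a *context* for a system DAG G_C adds hidden parentless nodes with arrows into G_C. The *load* of the context is the largest number of joint states of the context parents of any one system node.

A *study* consists of a system containing O, and J contexts. In experiment e = 1, …, J, tables for the system plus context e are drawn as above. We then observe n independent samples of a subset O_e ⊆ O. The experiments are independent. Probabilities refer to both tables and samples. When we range over studies, J, the sets O_e and the state spaces in O stay fixed.

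## 4 Strength of (in)dependence in causal systems

For a set of nodes U, let G_U be G with only the arrows into U retained. Randomizing every node outside U gives a distribution that is Markov to G_U.

**Definition 1.** The *cost* K(U) is the number of joint states of U ∪ pa(U). For R ≥ 1, the *pruned graph* H_R is the union of the projections of all G_U with K(U) ≤ R.

The graph H_R is a subgraph of the projection of G and does not depend on the tables. It grows with R and eventually equals that projection. Note that K(U ∪ U′) ≤ K(U) K(U′).

**Example 1.** Let all nodes be binary. If G is a chain of ℓ arrows from X to Y with hidden interior, then X → Y enters H_R at R = 2^(ℓ+1). If X is a parent of Y and Y has ℓ other parents, it enters at R = 2^(ℓ+2). Both long paths and many parents make a link expensive.

We first show that expensive links are weak, even all together. Fix T ⊆ O and write θ_i = 1/k_i + Δ_i. For a set of nodes S and a state t of T, define

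P_S(t) = Σ_{v : v_T = t} ∏_{i∈S} Δ_i(v_i | v_pa(i)) ∏_{i∉S} 1/k_i,

where v runs over the joint states of G. Expanding the product of the tables shows that Σ_{S⊆U} P_S is the distribution of T when all nodes outside U are randomized.

Call S *rooted* if each of its nodes has a directed path within S, possibly of length zero, to a node of T.

**Lemma 2.** P_S = 0 unless S is rooted. If 𝒮 is a family of rooted sets, each of cost greater than c > 0, then

E ‖Σ_{S∈𝒮} P_S‖² ≤ c^(−1/2).

*Proof.* If S is not rooted, it contains a node i ∉ T with no child in S. Only the factor Δ_i then depends on v_i, and it sums to zero over v_i.

For S ≠ S′ we have E[P_S(t) P_S′(t)] = 0, because some Δ_i occurs in exactly one of the two factors, and does so linearly. So it suffices to add up the numbers E‖P_S‖².

Let S be rooted and put ∂S = (pa(S) ∪ T) ∖ S. Write ‖P_S‖² as a sum over pairs v, v′ that agree on T. Different rows are independent and centered, so a pair contributes to the mean only if it also agrees on pa(S). Since S ⊆ pa(S) ∪ T, it then agrees on S ∪ ∂S. Summing over such pairs gives

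E‖P_S‖² = ∏_{i∈S} (k_i − 1)/(k_i(k_i + 1)) · ∏_{i∈∂S} 1/k_i.

Now declare each node open, independently, with probability (k_i − 1)/(2k_i). Let q(S) be the probability that S is exactly the set of nodes with a directed path to T consisting of open nodes. This happens iff S is open and ∂S is closed. Therefore

E‖P_S‖² = q(S) ∏_{i∈S∪∂S} 2/(k_i + 1) ≤ q(S) K(S)^(−1/2),

using 2/(k + 1) ≤ k^(−1/2). The numbers q(S) sum to one. ∎

The expansion is a Hoeffding decomposition. Comparing two copies of a random network is an idea familiar from Derrida and Pomeau (1986). Percolation bounds for information flow in Bayesian networks appear in Polyanskiy and Wu (2017).

**Theorem 1.** For every DAG with uniform random tables and every R ≥ 1:

(a) if (X,Y|Z) is separated in H_R, then E[dep(X,Y|Z)²] ≤ R^(−1/4);

(b) if X is not an ancestor of Y in H_R, then E[eff(X,Y)²] ≤ 2Q² R^(−1/2).

*Proof.* (a) Take T = {X,Y} ∪ Z, and let B be the union of all rooted sets of cost at most √R. We claim that the triple is separated in G_B.

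Otherwise (C) gives a path in G_B between X and Y with no arrow out of Z. Each node w on it belongs to B or has a child in B. Choose a rooted set S(w) of cost at most √R that contains w if w ∈ B, and a child of w otherwise. Fix a directed path from w to T whose later nodes lie in S(w). Stop it at its first node in T, and call that node end(w). In particular, end(w) = w for w ∈ T.

Consider an arrow u → v on the path with end(u) ≠ end(v). The set U = S(u) ∪ S(v) contains v and has cost at most R. In G_U there are directed paths from u to end(u), and from u through v to end(v). Neither uses an arrow out of Z. Starting both at their last common node gives a trek between end(u) and end(v).

This trek projects to a trek in H_R that contains only ancestors of T and no arrow out of Z. Concatenating these treks joins X to Y in H_R. By (C) this contradicts the hypothesis, which proves the claim.

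The distribution Σ_{S⊆B} P_S therefore has dependence zero. It differs from the true distribution by a sum over rooted sets not contained in B, and each of these costs more than √R. Apply (1) and Lemma 2.

(b) Take T = {X,Y} and randomize X. This gives

P(y | do(x)) / k_X = Σ_{S∌X} P_S(x,y).

Terms with X ∉ pa(S) do not depend on x. Let Γ be the sum of the others. For any rooted S among them, X is an ancestor of Y in G_S, so K(S) > R. Now eff(X,Y) ≤ √2 k_X ‖Γ‖, and Lemma 2 applies. ∎

The converse is that cheap connections are strong. The difficulty is that an arbitrarily large remainder of the network might cancel them. We exclude this with a small-ball inequality, of the kind studied by Carbery and Wright (2001), in a form that can be iterated. We read 0^(−1/4) as ∞.

**Lemma 3.** Let ξ have a log-concave density ρ on ℝ^d, d ≥ 1, and let w satisfy ρ(w) ≥ e^(−λ) sup ρ. For every polynomial g of degree at most two,

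E |g(ξ)|^(−1/4) ≤ √(12(d + λ)) · |g(w)|^(−1/4).

*Proof.* We may assume w = 0 and g(0) = 1. Put κ = d + λ, and condition on the direction u of ξ. The radius r then has a density h(r) proportional to r^(d−1) ρ(ru). For 0 < t ≤ 1, log-concavity gives

ρ(tru) ≥ ρ(ru)^t ρ(0)^(1−t) ≥ e^(−λ(1−t)) ρ(ru) ≥ t^λ ρ(ru).

Hence 1 ≥ r ∫₀¹ h(tr) dt ≥ r h(r)/κ, that is, h(r) ≤ κ/r. For c ≥ 0 and 0 < x ≤ 1/3 it follows that

Pr(|1 − cr| ≤ x) ≤ κ log((1 + x)/(1 − x)) ≤ 3κx.

The bound 3κx is trivial for larger x. So |1 − cr| is stochastically at least as large as a uniform variable on [0, 1/(3κ)], and E|1 − cr|^(−1/2) ≤ √(12κ).

Finally, g(ru) = (1 − ζ₁r)(1 − ζ₂r) for complex numbers ζ₁, ζ₂, and |1 − ζr| ≥ |1 − |ζ|r|. Apply the Cauchy–Schwarz inequality and average over u. ∎

**Lemma 4.** Let g be one of the minors in the definition of dep. Let some rows of node i be independent and uniform, and fix all other rows of the network arbitrarily. Then

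E|g|^(−1/4) ≤ c |g\*|^(−1/4)

in each of the following cases:

(a) g\* is the minor after all entries of the random rows are set to 1/k_i, and c = 10;

(b) there are at most two random rows, g\* is the minor after they are set to any given probability vectors, and c = 5√(k_i − 1).

*Proof.* The four probabilities in g are affine functions of the random rows, which are jointly uniform on a convex body.

For (b), apply Lemma 3 to these rows, with λ = 0 and d ≤ 2(k_i − 1).

For (a), let ξ be the vector of the four probabilities. If it is constant there is nothing to prove. Otherwise it has a log-concave density on its affine hull (Prékopa, 1973), of dimension d ≤ 4. A log-concave density on ℝ^d is, at its mean, at least e^(−d) times its supremum (Fradelizi, 1997). The mean of ξ is its value at the mean rows. Lemma 3 with λ = d gives the constant √96 < 10. ∎

The constant in (a) does not depend on the number of rows. A node can thus be cut off from its entire hidden past at a fixed price.

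**Theorem 2.** For every DAG with uniform random tables, if (X,Y|Z) is connected in H_R, then

E[dep(X,Y|Z)^(−1/4)] ≤ (Q R^(m−1))⁷.

*Proof.* As in Meek (1995), we construct special tables along a tree. Here they must differ from the mean in at most two rows per node.

*The tree.* By Lemma 1, at most m − 1 edges of H_R suffice to connect the triple. Let U be the union of sets of cost at most R that produce these edges. Then K(U) ≤ R^(m−1), and the triple is connected in G_U.

Apply Lemma 1 to G_U. In the resulting forest take an unblocked path π between X and Y. From each collider of π take a directed path to Z, of length zero if the collider is in Z. Because we are in a forest, these paths meet π only where they start.

Let F consist of X, Y and the noncolliders of π, so that F is disjoint from Z. Let W ⊆ U consist of the heads of all arrows on π and on the directed paths. Then:

- each node of W ∩ F has exactly one incoming arrow on π, and that arrow comes from F;
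- the two neighbors on π of a collider are parents of it, and belong to F;
- each node of W ∖ F belongs to Z or to pa(W).

Put N = W ∪ pa(W) ∪ T, with parents taken in G. Its number of joint states is K_N ≤ Q R^(m−1).

*The special tables.* Let s(1) = 1, s(2) = −1, and s(v) = 0 for other states. Let a be the configuration with every node in state 1. Let a′ have state 2 on F and state 1 elsewhere. For i ∈ W define a function ψ_i on parent states by

ψ_i(a_pa(i)) = 1,  ψ_i(a′_pa(i)) = s(a′_i),  ψ_i = 0 elsewhere.

This is consistent. If i ∈ F the two parent states differ, and otherwise both values are 1. For signs ω_i = ±1, set

θ_i(v|r) = (1 + ω_i ψ_i(r) s(v)) / k_i  for i ∈ W,

and randomize the nodes of N ∖ W. The distribution of N no longer depends on any table outside N.

This distribution is invariant under exchanging states 1 and 2 at all nodes of F at once. Write p_xy = P(X = x, Y = y, Z = a_Z). Then p₁₁ = p₂₂ and p₁₂ = p₂₁, so

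|p₁₁p₂₂ − p₁₂p₂₁| ≥ (p₁₁ − p₁₂)².  (2)

Moreover, summing over the states v of N with v_Z = a_Z,

2(p₁₁ − p₁₂) = K_N^(−1) Σ_v s(v_X) s(v_Y) ∏_{i∈W} (1 + ω_i ψ_i(v_pa(i)) s(v_i)).

Multiply by ∏ω_i and average over all signs. The right side becomes

K_N^(−1) Σ_v s(v_X) s(v_Y) ∏_{i∈W} ψ_i(v_pa(i)) s(v_i).  (3)

In a nonzero term, each v_pa(i) agrees with a or with a′. This has three consequences. Each node of W ∖ F is in state 1 and contributes a factor 1. The two neighbors of a collider share a state in {1,2}. Each i ∈ W ∩ F contributes s(v_p) s(v_i), where p → i is its incoming arrow on π.

List the nodes of F along π. Consecutive nodes f, f′ are either joined by an arrow, which contributes s(v_f) s(v_f′), or separated by one collider, in which case s(v_f) s(v_f′) = 1. The whole term therefore equals ∏_{f∈F} s(v_f)² = 1.

The configurations a and a′ give nonzero terms, so (3) is at least 2/K_N. For some choice of signs, then, |p₁₁ − p₁₂| ≥ 1/K_N. By (2) the minor is at least K_N^(−2) in absolute value. Fix these signs.

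*Replacement.* Let g be the same minor under the random tables. Replace the tables of N by the special ones, one node at a time, each time conditioning on all rows not being replaced. Use Lemma 4(a) for the rows that become constant, and Lemma 4(b) for the at most two others. Node i contributes a factor at most 50√(k_i − 1) ≤ k_i⁶. Hence

E|g|^(−1/4) ≤ K_N⁶ · (K_N^(−2))^(−1/4) ≤ K_N⁷.

Since dep(X,Y|Z) ≥ |g|, the theorem follows. ∎

For large R this recovers Meek's theorem that the distribution is almost surely faithful.

## 5 Identifying a pruned graph

Together, the two theorems replace the assumption of strong faithfulness by a statement that holds for every graph.

**Theorem 3.** Let 0 < α, δ < 1 and put ε = (αδ/Q)^(224m). For every DAG with uniform random tables there is a subgraph H of its projection such that, with probability at least 1 − α:

1. every triple separated in H has dependence below δ;
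2. every triple connected in H has dependence above ε;
3. eff(X,Y) < δ whenever X is not an ancestor of Y in H.

*Proof.* Put h = Q/(αδ) and H = H_R with R = h⁸. Apply Markov's inequality to Theorems 1 and 2.

A separated triple fails with probability at most δ^(−2) h^(−2) ≤ α/Q². A connected triple fails with probability at most h^(−56m) Q⁷ h^(56(m−1)) ≤ α/Q². A pair fails with probability at most 2Q² h^(−4) δ^(−2) ≤ 2α/Q². Sum over at most Q²/8 triples and Q pairs. ∎

So if we call a triple independent below ε and dependent above δ, then with probability at least 1 − α all our decisions are exactly true of H. They may be wrong about G, but every causal relation in H is a causal relation in G.

**Example 2.** The exponent of δ in ε must grow linearly with m. Take a directed chain of binary nodes in which the m observed nodes are ℓ arrows apart. Let δ = 2^(−28ℓ−88) and α < 1/2.

Apply Theorem 2 with only a consecutive pair as the observed set and R = 2^(ℓ+1). That pair has dependence at least δ with probability at least 1/2. So H must keep all m − 1 arrows, and its two ends are connected.

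The dependence between the ends is at most the product of the absolute determinants of ℓ(m − 1) independent tables, each with mean 1/3. Hence any valid ε is at most 2·3^(−ℓ(m−1)). For large ℓ this is below δ^((m−1)/20). The example also shows that pruning cannot be avoided.

For the first step of Claassen and Heskes, which produces the candidates, much less randomness is needed and the bound is simpler.

**Proposition 1.** Let the tables of Z be uniform random, and fix all other tables arbitrarily. If some node of Z is an ancestor of neither X nor Y, then for all η > 0

Pr( dep(X,Y|Z) < η · min_{Z′⊊Z} dep(X,Y|Z′) ) ≤ η^(1/4) ∏_{i∈Z} 10√k_i.

*Proof.* Let A ⊊ Z consist of the ancestors of X or Y in Z. Condition on the tables of A. This fixes the distribution of X, Y and A, and we take its largest minor. Randomizing Z ∖ A turns a corresponding minor given Z into this one, divided by ∏_{i∈Z∖A} k_i². Apply Lemma 4(a) to each node of Z ∖ A, and then Markov's inequality. ∎

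## 6 Causal relations from multiple data sets

With several experiments, different edges may be pruned in each. This leads to two notions of inference.

A *list* assigns to each experiment e some (in)dependence statements about triples in O_e. A full list, which decides every triple, is a collection of independence models. A *claim* is a property of the relation ⇒ on O. It is *positive* if it stays true when relations are added, as do "X ⇒ Y" and "C ⇒ X or C ⇒ Y".

**Definition 2.** An *explanation* of a list consists of a DAG D on O and mixed graphs M_1, …, M_J on O, such that all directed edges of M_e belong to D and all statements for experiment e hold in M_e. It is *exact* if every M_e contains all edges of D. The list *entails* a claim if the claim holds in D for every exact explanation. It *robustly entails* the claim if this is so for every explanation.

Exact explanations are precisely the projections of one system in different contexts. Entailment is therefore the notion of valid inference used by Claassen and Heskes (2010). Robust entailment also allows links to be inactive in some experiments. Both can be decided by enumerating graphs on O. For a single experiment they agree on positive claims, since D can be shrunk to the directed part of M_1.

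Algorithm 1 builds a list from data. It leaves borderline triples undecided, as suggested by Claassen and Heskes (2011).

```
Input : n samples of O_e for each experiment e; a number β ≥ 1
Output: a list L
1: τ ← n^(−1/3);  δ ← n^(−1/(1200mβ));  L ← empty
2: for all experiments e and all triples in O_e do
3:     d ← dependence of the triple in the empirical distribution
4:     if d ≤ τ  then record "independent in e" in L
5:     if d ≥ 2δ then record "dependent in e" in L
6: end for
```
*Algorithm 1: (In)dependence decisions with a gap*

**Theorem 4.** Let L and δ be as in Algorithm 1.

(a) In every study, with probability at least 1 − JQ⁹δ, every claim robustly entailed by L is true.

(b) In every study whose contexts have load at most 2^(β−1), the following holds with probability at least 1 − JQ⁹δ. Every positive claim entailed by L is true, and if L entails that X does not cause Y, then eff(X,Y) ≤ δ in every experiment.

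(c) If the samples come from fixed distributions, then L consists of their full independence models with probability tending to one as n → ∞.

*Proof.* Put R = δ^(−12) and R′ = R^β = n^(1/(100m)). Let H_R(e) be the pruned graph of experiment e on O. Consider any nonrandom graph M_e with

H_R(e) ⊆ M_e ⊆ H_R′(e).  (4)

An empirical distribution has mean squared Euclidean error at most 1/n. By (1), the estimate d is off by more than τ with probability at most 1/(nτ²) = τ ≤ δ.

For a triple separated in M_e, Theorem 1(a) gives Pr(dep ≥ δ) ≤ δ^(−2) R^(−1/4) = δ. For a triple connected in M_e, Theorem 2 at R′ gives

Pr(dep ≤ 2τ) ≤ 2Q⁷ n^(−1/12 + 7/100) ≤ 2Q⁷δ.

So each triple is recorded in disagreement with M_e with probability at most 3Q⁷δ. By Theorem 1(b), a pair with no directed path in M_e has effect above δ with probability at most 2Q²δ.

The total per experiment is at most (3/8)Q⁹δ + 2Q³δ ≤ Q⁹δ. With probability at least 1 − JQ⁹δ, therefore, L holds in the graphs M_e, and pairs without a directed path in M_e have effect at most δ in experiment e.

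(a) Take M_e = H_R(e), and let D be the directed part of the projection of G_C. This explains L, and D has the true causal relations.

(b) Let D be the directed part of the pruned graph of G_C alone, at level R. Let M_e consist of D and the bidirected edges of H_R(e). We check (4).

A directed path between system nodes contains no context node. For a set U of system nodes, let K_C(U) and K_e(U) be its costs in G_C and in experiment e. Since K_C(U) ≥ 2^|U|,

K_C(U) ≤ K_e(U) ≤ K_C(U) · 2^((β−1)|U|) ≤ K_C(U)^β.

So D contains the directed edges of H_R(e) and is contained in H_R′(e). This proves (4), and we have an exact explanation of L.

Every entailed claim thus holds in D. The causal relations of D are true ones, so positive claims carry over to G_C. A pair without a directed path in D has none in any M_e, which gives the bound on effects.

(c) An independent triple is recorded as such with probability at least 1 − τ. For a dependent triple, d converges in probability to a positive number, while δ → 0. ∎

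A single experiment can be regarded as a system with an empty context, so (b) applies to it with β = 1 and no restriction. Every causal relation that its independence model entails is eventually found. At every n, the probability of reporting a false causal relation is at most Q⁹ n^(−1/(1200m)), for all DAGs.

The proof treats the experiments one at a time, so Theorem 4 also holds when they share tables. Any sound inference rules can replace the enumeration of explanations without affecting the error bounds.

Without a bound on the load, part (a) cannot be improved. Call a method *consistent for a claim Φ at given independence models* if it reports Φ with probability tending to one whenever the samples come from fixed positive distributions with exactly those models.

**Theorem 5.** Fix independence models on O_1, …, O_J and a claim Φ. Define the *worst-case error* of a method as the supremum, over studies in which Φ is false, of the probability that it reports Φ.

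(a) If the models robustly entail Φ, some method consistent for Φ at these models has worst-case error tending to zero.

(b) Otherwise, every such method has worst-case error tending to one.

*Proof.* Part (a) follows from Theorem 4(a) and (c).

For (b), take an explanation D, M_1, …, M_J in which Φ is false. Build a system by placing a hidden binary mediator on each arrow of D. It has the same causal relations on O as D.

Context e has a binary common parent for each bidirected edge of M_e. For each arrow of D missing from M_e, it also gives the mediator a private parent with j states. Call such a mediator *loaded*. Let P_e be the observed distribution, and P_e° the one obtained by randomizing the loaded mediators. The law of P_e° does not depend on j.

Sum out the private parent of a loaded mediator, and let p be that parent's distribution. Each resulting table entry is a p-weighted average of j independent uniform variables. It has mean 1/2 and variance E‖p‖²/12 = 1/(6(j + 1)). Hence P_e − P_e° → 0 in probability as j → ∞.

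In P_e° each loaded mediator is a fair coin with one child. Summing out these coins leaves a DAG with projection M_e. Its tables are images of uniform tables under surjective affine maps, so they have a joint density. By Theorem 2, P_e° is almost surely faithful to M_e. It is also almost surely positive.

By consistency and dominated convergence, on samples from the P_e° the method reports Φ with probability tending to one as n → ∞. For fixed n, its reporting probability is a continuous function of the distributions. Letting j → ∞ for each n gives (b). ∎

**Example 3.** Suppose one experiment on {X,Y,C} shows only the independence X ⫫ Y | C, and another on {X,A,C} shows only X ⫫ A. Both arise from the Y-structure X → C ← A, C → Y. The first yields "C ⇒ X or C ⇒ Y", and the second eliminates C ⇒ X. So the models entail C ⇒ Y.

They do not entail it robustly. Take D = M_1 = (Y → C → X) and M_2 = (X ↔ C ↔ A). By Theorem 5, any method that consistently draws this conclusion is almost always wrong in some study, at every large sample size. By Theorem 4(b), the same inference is reliable under a known bound on the load, or when all four variables are measured in one experiment.

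Some inferences across experiments are robust. If one experiment entails X ⇒ C and another shows only X ⫫ Y | C, then acyclicity of D eliminates C ⇒ X and leaves C ⇒ Y. On the other hand, "X does not cause Y" is robustly entailed only when Y ⇒ X is. Otherwise we could add the arrow X → Y to D in some explanation.

## 7 Discussion

For uniform random tables, strong faithfulness need not be assumed. With high probability it holds for a subgraph of the true graph, with constants that involve only the observed variables. For one experiment, or for contexts of bounded load, inferred causal relations are then true, and inferred absences mean that the effect is small. For arbitrary contexts, robust entailment marks the exact limit of what independence models can reliably establish. Since the bounds hold for every graph, they also hold under every prior over graphs that respects the stated load bound, where one is needed.

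The guarantee averages over the tables, so it does not conflict with Robins et al. (2003). Apart from Proposition 1, it needs the hidden tables to be random as well. It does not cover priors concentrated near deterministic tables, continuous variables, or selection bias. The exponent in Theorem 3 has the right order in m, but the numerical constants make the bounds vacuous at practical sample sizes, and we do not claim that the rate in Theorem 4 is optimal. Finding the best rate, and the class of priors for which pruning works, remain open.
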